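# Estimating the Lambda measure from a single genome: consistency and minimax rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The measure Λ of a multiple-merger coalescent describes how often large families occur in a population. Unlinked loci from one population are not independent replicates, because they all went through the same large families. We show that this dependence makes it possible to estimate the whole measure from two haplotypes. The data are the numbers of pairwise differences at $L$ unlinked, non-recombining loci with a common mutation rate, under the infinite sites model. Over all measures of bounded mass (with an integrability condition at 1 in the haploid case), the minimax rate in the bounded Lipschitz distance is $(\log L)^{-1/3}$. For a density that is β-Hölder on an interior interval, it is $(\log L)^{-\beta/(2\beta+3)}$. For each multiple-merger rate it is $(\log L)^{-1/2}$, and no sample size improves this last rate. These three rates hold up to powers of $\log\log L$. We also show that the normalized measure can be estimated consistently under an unknown population size history, modeled as a bi-Lipschitz time change.

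## 1 Introduction

What can a present-day sample tell us about the way its ancestors reproduced? For populations with highly variable reproductive success, the genealogy at one locus is commonly modeled by a Λ-coalescent [Donnelly and Kurtz, 1999, Pitman, 1999, Sagitov, 1999]. The question then becomes that of estimating a finite measure Λ on $[0,1]$.

Most inference methods assume a parametric family, and the non-parametric ones need data that natural populations rarely provide. Koskela et al. [2018] proved posterior consistency for time series. They also proved inconsistency for contemporaneous samples at one locus with finitely many alleles. The identifiability results of Spence et al. [2016] concern the expected site frequency spectrum, which is an average over independent genealogies. Miró Pina et al. [2023], whose work is our starting point, built a kernel estimator of the density from independent, phased and polarized SNP matrices. They point out that one population does not supply independent matrices, and they report large errors when pseudo-replicates are used instead.

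The obstruction is structural. A large family affects every locus at once, so even unlinked loci have dependent genealogies [Birkner et al., 2013a, Koskela, 2018]. They are independent only given the population pedigree. Diamantidis et al. [2024] and Alberti et al. [2025] described the limiting conditional genealogy, which retains the times and sizes of the large families, and Zhang [2024] studied the trace left by the first few of them. Averages over loci therefore have random limits. How many loci are needed for inference is a question already raised by Birkner et al. [2013b].

In this work we show that Λ can be estimated consistently from one population at one time, and we find the minimax rates for a sample of size two, up to powers of $\log\log L$. For a diploid individual, the data are the numbers of heterozygous sites at $L$ unlinked loci, so neither phasing nor polarization is needed. The measure may have atoms, including a Kingman component, and any behavior near 0. The law of the data at one locus depends only on the total mass of Λ. All the information on its shape thus comes from the dependence between loci.

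Logarithmic limits are known in demographic inference under the Kingman coalescent [Kim et al., 2015, Terhorst and Song, 2015]. A bound of order $(\log L)^{-1/2}$ is also elementary in our setting, since $L$ loci only reach times of order $\log L$. The main work lies in two other statements. The first is that the full measure can be recovered from mutation counts at a rate polynomial in $\log L$. The second is that the best exponent for two haplotypes is $1/3$, because small reproductive events can be arranged to hide a change in the large ones.

Several tools come from elsewhere. The conditional law of a pairwise coalescence time is a neutral to the right distribution [Doksum, 1974]. Laguerre expansions have been used for Poisson mixtures by Comte and Genon-Catalot [2015], and our windows follow Ingham [1934]. Fitting a Lévy measure to an empirical transform is the approach of Neumann and Reiß [2009]. Removing noise by comparing two lags is in the spirit of Zhang et al. [2005]. The lower bound uses norming sets as in Jetter et al. [1999].

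### Summary of the method

The estimator is built in four steps, detailed in Section 2.2.

1. Estimate the Laplace transform of the conditional survival function of the coalescence time.
2. Invert it locally. The logarithm of the result is a smoothed path of a subordinator whose jumps encode Λ.
3. Compare increments of this path at two lags, which cancels the smoothing exactly. High frequencies are estimated from the recent past, and low frequencies from a longer period.
4. Choose a measure that fits the resulting transform.

## 2 Results

Table 1 collects the main notation. All statements hold for $L$ large enough. The constants $c,C>0$ may change from line to line, and depend only on the parameters fixed in the statement at hand.

| Symbol | Meaning |
|---|---|
| $L$, $N=\log L$, $\ell=\log\log L$ | number of loci and its logarithms |
| $\kappa$ | parental gene copies in a large family (1 or 4) |
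| $K_1,\dots,K_L$ | numbers of pairwise differences |
| $S=e^{-Y}$ | conditional survival function of a coalescence time |
| $\Pi$, $\Phi$ | Lévy measure and Laplace exponent of $Y$ |
| $\mu$, $F$ | Λ in the scale of the jumps of $Y$, and its Laplace transform |
| $h$, $H$ | time window and time horizon |

Table 1: Main notation.

### 2.1 Unlinked loci in one population

Let $\kappa=1$ (haploid case) or $\kappa=4$ (diploid case). Let Ψ be a Poisson point process on $(0,\infty)\times(0,1]$ with intensity $\kappa\,dt\,x^{-2}\Lambda(dx)$. Given Ψ, the genealogies at the $L$ loci are independent and evolve as follows. At a point $(t,x)$, each lineage takes part with probability $x$ and then picks one of κ parental copies uniformly. Lineages that pick the same copy merge. In addition, each pair merges at rate $\Lambda(\{0\})$.

For $\kappa=1$, each genealogy is marginally a Λ-coalescent. For $\kappa=4$, it is the four-fold coalescent of Birkner et al. [2013a], and the conditional model is of the form derived by Alberti et al. [2025]. Probabilities and expectations include the randomness of Ψ, which is not observed.

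We choose the time unit so that each lineage mutates at rate $1/2$ per locus. For two haplotypes, the count $K_l$ at locus $l$ is then Poisson with mean the coalescence time $T_l$. A pair merges at $(t,x)$ with probability $x^2/\kappa$. Setting $y(x)=-\log(1-x^2/\kappa)$, we get

$$S(t):=\mathbb P(T_l>t\mid\Psi)=e^{-Y(t)},\qquad Y(t)=\Lambda(\{0\})t+\sum_{(t',x)\in\Psi,\ t'\le t}y(x).\tag{1}$$

For a fixed $A>0$, we consider the class

$$\mathcal M_A=\Big\{\Lambda\ne0:\ \int_{[0,1]}(1-x^2/\kappa)^{-1/2}\,\Lambda(dx)\le A\Big\}.$$

In the diploid case the integrand lies between $1$ and $2/\sqrt3$, so this amounts to a bound on the total mass.

The process $Y$ is a subordinator. Let Π be its Lévy measure, write $\mathbb Ee^{-sY(t)}=e^{-t\Phi(s)}$, and put

$$\mu(dy)=\Lambda(\{0\})\delta_0(dy)+y\,\Pi(dy),\qquad F(s)=\int e^{-sy}\mu(dy)=\Phi'(s),\quad \operatorname{Re}s\ge0 .$$

With $x(y)=\sqrt{\kappa(1-e^{-y})}$, the measure Λ is recovered from

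$$\int f\,d\Lambda=\int f(x(y))\,\frac{1-e^{-y}}y\,\mu(dy).\tag{2}$$

The inequalities $1-\sqrt{1-q}\le q$ and $e^{y/2}-1\ge y/2+y^2/8$ give, for $\Lambda\in\mathcal M_A$,

$$\mathbb Ee^{Y(t)/2}\le e^{At},\qquad \mathbb EY(t)=t\,\mu(\mathbb R_+)\le2At,\qquad \operatorname{Var}Y(t)\le8At.\tag{3}$$

### 2.2 Definition of the estimator

**1.** For $\operatorname{Re}\zeta\ge1$, put $z=(\zeta-1)/(\zeta+1)$. We estimate $G(\zeta)=\int_0^\infty e^{-\zeta t}S(t)dt$ by

$$\hat G(\zeta)=\frac1\zeta\Big(1-(1-z)\sum_{0\le j\le N/8}\hat c_jz^j\Big),\qquad \hat c_j=\frac1L\sum_{l=1}^L\binom j{K_l}(-2)^{K_l}.$$

**2.** For a window $h\in[6\ell^6/N,1]$, put

$$H=Nh^2\ell^{-6},\qquad\gamma=1+1/H,\qquad\Omega=800\,\ell/h .$$

Note that $H\ge6h$. Let ξ be a sum of independent uniform variables, two on each of the intervals $[-\Omega/k,\Omega/k]$, $1\le k\le N^3$. Averaging over ξ only, set

$$\hat Z(t)=\mathbb E_\xi\big[e^{(\gamma+i\xi)t}\hat G(\gamma+i\xi)\big],\qquad\hat X(t)=-\log|\hat Z(t)|.\tag{4}$$

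Here and below, an undefined logarithm or quotient is set to 0.

**3.** For $\operatorname{Re}s\ge0$, take $h=(1+48A)^{-1}(1+|s|)^{-1}$. If $h<6\ell^6/N$, set $\hat F(s)=0$. Otherwise let $n=\lfloor H/(6h)\rfloor$ and $t_k=(6k+1)h$ for $0\le k<n$. For $j=1,2$, define

$$\hat D_{k,j}=\hat X(t_k+2jh)-\hat X(t_k),\qquad\hat\varphi_j=\frac1n\sum_ke^{-s\hat D_{k,j}},\qquad\hat\chi_j=\frac1n\sum_k\hat D_{k,j}e^{-s\hat D_{k,j}}.$$

Then $\hat F(s)$ is the projection onto the complex disc of center 0 and radius $2A$ of

$$\frac1{2h}\Big(\frac{\hat\chi_2}{\hat\varphi_2}-\frac{\hat\chi_1}{\hat\varphi_1}\Big).$$

**4.** Let $k_1=\lfloor\log_2N^{2/3}\rfloor$ and $U_k=2^{k/2}N^{1/3}$, and define the seminorm

$$\|F\|_*=|F(1)|+\sum_{k=0}^{k_1}\Big(\int_{-U_k}^{U_k}\frac{|F(2^k-1+iu)|^2}{4^k+u^2}\,du\Big)^{1/2}.$$

The estimator $\hat\Lambda$ is any element of $\mathcal M_A$ whose transform $F$ minimizes $\|F-\hat F\|_*$ up to $1/N$.

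The upper bounds of the next section all come from the following estimate, proved in Appendix A.

**Proposition 2.1.** *For all $\Lambda\in\mathcal M_A$ and $\operatorname{Re}s\ge0$,*

$$\mathbb E|\hat F(s)-F(s)|^2\le C\,\frac{\ell^6(1+|s|)^2}{N(1+\operatorname{Re}s)}.$$

### 2.3 Minimax rates

Let $d(\Lambda,\Lambda')$ be the supremum of $|\int f\,d(\Lambda-\Lambda')|$ over 1-Lipschitz functions $f$ on $[0,1]$ with $|f|\le1$. This distance metrizes weak convergence. For probability measures it is the Wasserstein distance.

**Theorem 2.1.** *Fix $A>0$. With the infimum taken over all estimators based on $K_1,\dots,K_L$,*

$$\frac{c\,(\log\log L)^{-5}}{(\log L)^{1/3}}\le\inf_{\tilde\Lambda}\sup_{\Lambda\in\mathcal M_A}\mathbb E\,d(\tilde\Lambda,\Lambda)\le\sup_{\Lambda\in\mathcal M_A}\mathbb E\,d(\hat\Lambda,\Lambda)\le\frac{C\,(\log\log L)^3}{(\log L)^{1/3}}.$$

The exponent has the following heuristic explanation. Mutations blur time, and $L$ loci locate an event of age $t$ only to within about $\sqrt{t/N}$. During a time $h$, small families can add an amount of order $h$ to $Y$. Measuring a jump with precision $h$ thus requires time resolution $h$, which is available only up to age $Nh^2$. About $1/h$ events are needed to see the structure of Λ at scale $h$. Solving $Nh^2=1/h$ gives $h=N^{-1/3}$.

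We next turn to the problem of Miró Pina et al. [2023], which is to estimate the density in $L^1$ away from 0. Fix $\beta>0$ and non-degenerate compact intervals $J,J'\subset(0,1)$, with $J$ in the interior of $J'$. Let $\mathcal M_A^\beta$ be the set of $\Lambda\in\mathcal M_A$ whose restriction to $J'$ has a density $f_\Lambda$ with β-Hölder norm at most $A$. No smoothness is required outside $J'$.

**Theorem 2.2.** *With the infimum taken over all estimators based on $K_1,\dots,K_L$,*

$$\frac{c\,(\log\log L)^{-7}}{(\log L)^{\beta/(2\beta+3)}}\le\inf_{\tilde f}\sup_{\Lambda\in\mathcal M_A^\beta}\mathbb E\int_J|\tilde f-f_\Lambda|\le\frac{C\,(\log\log L)^3}{(\log L)^{\beta/(2\beta+3)}}.$$

The multiple-merger rates $\lambda_{k,j}=\int x^{j-2}(1-x)^{k-j}\Lambda(dx)$, and their diploid analogues, are integrals of polynomials. For these, two haplotypes give the same exponent as any larger sample.

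**Theorem 2.3.** *Fix $A>0$ and a non-zero polynomial $P$. There is an estimator $\hat\lambda$ based on $K_1,\dots,K_L$ such that*

$$\sup_{\Lambda\in\mathcal M_A}\mathbb E\Big|\hat\lambda-\int P\,d\Lambda\Big|\le\frac{C\,(\log\log L)^4}{(\log L)^{1/2}}.$$

*For every estimator this supremum is at least $c(\log L)^{-1/2}$, even if the estimator observes the true genealogies and mutations of $m$ haplotypes at the $L$ loci. The constant $c$ does not depend on $m$.*

The three upper bounds are proved in Appendix B and the three lower bounds in Appendix C.

### 2.4 Unknown population size history

Changes in population size can be confounded with multiple mergers [Eldon et al., 2015]. Moderate changes are modeled by a deterministic time change [Spence et al., 2016, Freund, 2020]. We therefore replace (1) by $S(t)=e^{-Y(\Theta(t))}$, where Θ is an unknown increasing bi-Lipschitz bijection of $[0,\infty)$. The total mass of Λ can then be absorbed in Θ, so only the normalized measure can be estimated.

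Use (4) with $h=N^{-1/3}$. Let $\hat D_k$ be the positive parts of the increments of $\hat X$ between consecutive points $kN^{-1/6}\in(0,H]$. Let $\Lambda^\dagger$ be the probability measure proportional to

$$\sum_k(1-e^{-\hat D_k})\,\delta_{x(\hat D_k)\wedge1},$$

or $\delta_0$ if this sum vanishes.

**Theorem 2.4.** *For every $\Lambda\in\bigcup_{A>0}\mathcal M_A$ and every such Θ, we have $d\big(\Lambda^\dagger,\Lambda/\Lambda([0,1])\big)\to0$ in probability as $L\to\infty$.*

This estimator uses no knowledge of $A$ or Θ. The proof is in Appendix B.

## 3 An example

Let Λ be a probability measure. Then $\Phi(1)=1$ and $\mathbb P(K_l=k)=2^{-k-1}$, whatever Λ is. Independent replicates of one locus in two haplotypes would therefore say nothing about its shape.

Within one population, the mean of the $K_l$ converges to the random variable $\int_0^\infty S$. It has mean 1 and second moment $2/\Phi(2)$. Its variance is thus $v/(2-v)$, where $v=\kappa^{-1}\int x^2\Lambda(dx)$; see also Koskela [2018, Remark 1].

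Consider the Beta$(2-\alpha,\alpha)$ measure with $\alpha=1.2$, the example of Miró Pina et al. [2023]. Here $v=0.24/\kappa$. With infinitely many loci, the mean number of differences still has standard deviation $0.37$ in the haploid case and $0.18$ in the diploid case. So averaging over loci does not even recover the expected pairwise branch length. Theorem 2.1 nevertheless recovers the whole measure from the same counts. For suitable $A$, it covers every $\alpha\in(0,2)$ if $\kappa=4$, and every $\alpha\in(1/2,2)$ if $\kappa=1$.

Some condition at 1 is necessary in the haploid case. Under $\delta_0+\delta_1$ and $\delta_0+2\delta_1$, all loci depend on Ψ only through the time of its first point. The two laws of this time are equivalent, so no estimator is consistent for both measures.

## 4 Discussion

Independent populations are not needed to estimate Λ. A small fraction of the loci coalesce very late, and these loci record a long sequence of reproductive events. The successive events play the role of replicates.

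The information accumulates slowly. By Theorem 2.1, a uniform accuracy ε from two haplotypes requires $L=\exp(\varepsilon^{-3+o(1)})$ loci. By Theorem 2.3, a single merger rate requires at least $\exp(c\,\varepsilon^{-2})$ loci in the worst case, whatever the sample size. These lower bounds apply to all methods, including full likelihood and simulation-based ones.

Our results are asymptotic. The constants in the estimator were chosen to keep the proofs short, and we make no claim about its performance at realistic values of $L$. The model also leaves out linkage and variation of the mutation rate between loci.

Two questions remain open. One is the exact power of $\log\log L$ in each theorem. The other is the exponent for the whole measure with more than two haplotypes, which Theorems 2.1 and 2.3 place between $1/3$ and $1/2$.

## References

F. Alberti, M. Birkner, W.-T. L. Fan, and J. Wakeley. A conditional coalescent for diploid exchangeable population models given the pedigree. arXiv:2505.15481, 2025.

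M. Birkner, J. Blath, and B. Eldon. An ancestral recombination graph for diploid populations with skewed offspring distribution. *Genetics*, 193:255–290, 2013a.

M. Birkner, J. Blath, and B. Eldon. Statistical properties of the site-frequency spectrum associated with Λ-coalescents. *Genetics*, 195:1037–1053, 2013b.

F. Comte and V. Genon-Catalot. Adaptive Laguerre density estimation for mixed Poisson models. *Electron. J. Stat.*, 9, 2015.

D. Diamantidis, W.-T. L. Fan, M. Birkner, and J. Wakeley. Bursts of coalescence within population pedigrees whenever big families occur. *Genetics*, 227:iyae030, 2024.

K. Doksum. Tailfree and neutral random probabilities and their posterior distributions. *Ann. Probab.*, 2:183–201, 1974.

P. Donnelly and T. G. Kurtz. Particle representations for measure-valued population models. *Ann. Probab.*, 27:166–205, 1999.

B. Eldon, M. Birkner, J. Blath, and F. Freund. Can the site-frequency spectrum distinguish exponential population growth from multiple-merger coalescents? *Genetics*, 199:841–856, 2015.

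F. Freund. Cannings models, population size changes and multiple-merger coalescents. *J. Math. Biol.*, 80:1497–1521, 2020.

A. E. Ingham. A note on Fourier transforms. *J. London Math. Soc.*, 9:29–32, 1934.

K. Jetter, J. Stöckler, and J. D. Ward. Error estimates for scattered data interpolation on spheres. *Math. Comp.*, 68:733–747, 1999.

J. Kim, E. Mossel, M. Z. Rácz, and N. Ross. Can one hear the shape of a population history? *Theor. Popul. Biol.*, 100:26–38, 2015.

J. Koskela. Multi-locus data distinguishes between population growth and multiple merger coalescents. *Stat. Appl. Genet. Mol. Biol.*, 17(3), 2018.

J. Koskela, P. A. Jenkins, and D. Spanò. Bayesian non-parametric inference for Λ-coalescents: posterior consistency and a parametric method. *Bernoulli*, 24:2122–2153, 2018.

V. Miró Pina, É. Joly, and A. Siri-Jégousse. Estimating the Lambda measure in multiple-merger coalescents. *Theor. Popul. Biol.*, 154, 2023.

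M. H. Neumann and M. Reiß. Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli*, 15:223–248, 2009.

J. Pitman. Coalescents with multiple collisions. *Ann. Probab.*, 27:1870–1902, 1999.

S. Sagitov. The general coalescent with asynchronous mergers of ancestral lines. *J. Appl. Probab.*, 36:1116–1125, 1999.

J. P. Spence, J. A. Kamm, and Y. S. Song. The site frequency spectrum for general coalescents. *Genetics*, 202:1549–1561, 2016.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

J. Terhorst and Y. S. Song. Fundamental limits on the accuracy of demographic inference based on the sample frequency spectrum. *Proc. Natl. Acad. Sci. U.S.A.*, 112:7677–7682, 2015.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

A. Zhang. Reconstructing population histories through the conditional genealogy under a multiple merger coalescent model. REU report, Indiana University, 2024.

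L. Zhang, P. A. Mykland, and Y. Aït-Sahalia. A tale of two time scales. *J. Amer. Statist. Assoc.*, 100:1394–1411, 2005.

## 5 Appendix A: Proof of Proposition 2.1

We control the first three steps of the construction in order.

**Proposition 5.1.** *With probability at least $1-L^{-1/5}$, simultaneously for all $\operatorname{Re}\zeta\ge1$,*

$$|\hat G(\zeta)-G(\zeta)|\le C\exp\Big(-\frac{N\operatorname{Re}\zeta}{16|\zeta|^2}\Big).$$

*Proof.* Let $\mathcal L_j(t)=\sum_k\binom jk(-t)^k/k!$ be the Laguerre polynomials. Their generating function and the classical uniform bound [Szegő, 1975, (5.1.9) and (7.21.3)] give, for $t\ge0$,

$$e^{-\zeta t}=(1-z)\sum_{j\ge0}z^je^{-t}\mathcal L_j(2t),\qquad|e^{-t}\mathcal L_j(2t)|\le1 .$$

Put $c_j=\mathbb E[e^{-T_1}\mathcal L_j(2T_1)\mid\Psi]$. Then $|c_j|\le1$ and $\zeta G(\zeta)=1-(1-z)\sum_jc_jz^j$.

If $K$ is Poisson with mean $t$, then $\binom jK(-2)^K$ has mean $e^{-t}\mathcal L_j(2t)$ and modulus at most $3^j$. Apply Chebyshev's inequality given Ψ. It shows that $|\hat c_j-c_j|\le L^{-1/4}$ for all $j\le N/8$, except with probability at most $N9^{N/8}L^{-1/2}\le L^{-1/5}$.

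Let $\epsilon=\operatorname{Re}\zeta/|\zeta|^2\in(0,1]$. We have $1-|z|^2=4\operatorname{Re}\zeta/|1+\zeta|^2\ge\epsilon$. Hence $|z|\le e^{-\epsilon/2}$ and $(1-|z|)^{-1}\le2|\zeta|^2$. Since $|1-z|\le2/|\zeta|$,

$$|\hat G(\zeta)-G(\zeta)|\le\frac2{|\zeta|^2}\Big(NL^{-1/4}+2|\zeta|^2e^{-\epsilon N/16}\Big)\le Ce^{-\epsilon N/16}.\qquad\square$$

For the second step, let $w$ be the characteristic function of ξ, and set

$$w(r)=\prod_{k\le N^3}\Big(\frac{\sin(\Omega r/k)}{\Omega r/k}\Big)^2,\qquad V(r)=e^{-\gamma r}w(r),\qquad Z_0(t)=\int_{-h}^hV(r)S(t+r)\,dr .$$

Let $X(t)=-\log Z_0(t)$ for $t\ge h$. Since $V\ge0$,

$$Y(t-h)\le X(t)+\log\int_{-h}^hV\le Y(t+h).\tag{5}$$

**Proposition 5.2.** *For each $h\in[6\ell^6/N,1]$, the following two bounds hold together with probability at least $1-N^{-10}$:*

$$Y(t')-Y(t)\le48\ell\,(1+t'-t)\quad(0\le t\le t'\le N),\qquad\sup_{h\le t\le H}|\hat X(t)-X(t)|\le N^{-10}.$$

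*Proof.* By (3), an increment of $Y$ over a unit interval exceeds $24\ell$ with probability at most $e^AN^{-12}$. A union bound gives the first inequality with probability at least $1-CN^{-11}$. We work on the intersection of this event with that of Proposition 5.1.

Note that $\gamma\le2/h$, $\Omega\le N$ and $H+h\le N$. For $|r|\le1/\Omega$ we have $w(r)\ge1-\sum_k(3k^2)^{-1}>0.4$. Therefore, for $h\le t\le H$,

$$Z_0(t)\ge c\,\Omega^{-1}S(t+h)\ge N^{-98}S(t)\ge e^{-146\ell(1+H)}.\tag{6}$$

Let $Z$ be defined as $\hat Z$ in (4), with $G$ in place of $\hat G$. By Fubini's theorem, $Z(t)=\int_{-t}^\infty V(r)S(t+r)dr$. Each factor of $w$ with $k\le\Omega|r|/e$ is at most $e^{-2}$, so

$$w(r)\le\exp\big(2-2\min(N^3,\Omega|r|/e)\big).$$

For $|r|\ge h$ we also have $\Omega|r|\ge400\ell(1+|r|)$. Thus, for $-t\le r\le-h$,

$$V(r)\frac{S(t+r)}{S(t)}\le\exp\Big(2-\frac{\Omega|r|}2+48\ell(1+|r|)\Big)\le e^2N^{-152(1+|r|)}.$$

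For $r\ge h$, the left-hand side is at most $e^{-r}w(r)\le e^{2-r}N^{-152}$. With (6), this gives $|Z-Z_0|\le N^{-50}Z_0$ on $[h,H]$.

Finally, $|\gamma+i\xi|\le\gamma+2\Omega\sum_{k\le N^3}k^{-1}\le C\ell^2/h$, and $\gamma H=1+H$. Proposition 5.1 gives

$$|\hat Z(t)-Z(t)|\le C\exp\big(\gamma H-c\gamma Nh^2\ell^{-4}\big)=C\exp\big((1-c\ell^2)(1+H)\big).$$

By (6), this is also at most $N^{-50}Z_0(t)$. Taking logarithms proves the second inequality. □

*Proof of Proposition 2.1.* If $h<6\ell^6/N$, the claimed bound exceeds a positive constant. It then follows from $|F|\le2A$. Assume from now on that $h\ge6\ell^6/N$.

Let $D_{k,j}=X(t_k+2jh)-X(t_k)$. The variable $X(t)-Y(t-h)$ is a fixed functional of the increments of $Y$ on $[t-h,t+h]$. So $(D_{k,1},D_{k,2})$ is a fixed functional of the increments on $[6kh,6(k+1)h]$, and these pairs are i.i.d. By (5), $0\le D_{k,j}\le Y(6(k+1)h)-Y(6kh)$. Dropping the index $k$, we get from (3) that $\mathbb ED_j\le12Ah$ and $\mathbb ED_j^2\le Ch$.

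With $t=t_k$, write

$$\begin{aligned}D_1&=[Y(t+h)-X(t)]+[X(t+2h)-Y(t+h)],\\ D_2&=[Y(t+h)-X(t)]+[Y(t+3h)-Y(t+h)]+[X(t+4h)-Y(t+3h)].\end{aligned}$$

The brackets on each line are independent, and the last brackets of the two lines have the same law. Hence the transforms $\varphi_j(s)=\mathbb Ee^{-sD_j}$ satisfy $\varphi_2=\varphi_1e^{-2h\Phi}$. Our choice of $h$ gives $|\varphi_j(s)-1|\le|s|\,\mathbb ED_j\le1/4$. Put $\chi_j=\mathbb E[D_je^{-sD_j}]$. Taking logarithmic derivatives in $s$, with $h$ fixed, gives the exact identity

$$F(s)=\frac1{2h}\Big(\frac{\chi_2}{\varphi_2}-\frac{\chi_1}{\varphi_1}\Big).$$

It follows that

$$|\hat F(s)-F(s)|\le C\sum_{j=1,2}\big(h^{-1}|\hat\chi_j-\chi_j|+|\hat\varphi_j-\varphi_j|\big).\tag{7}$$

Indeed, if both $|\hat\varphi_j-\varphi_j|\le1/4$, we use $|\hat\varphi_j|\ge1/2$ and $|\chi_j|\le12Ah$. Otherwise we use $|\hat F-F|\le4A$.

On the event of Proposition 5.2, we have $|\hat D_{k,j}-D_{k,j}|\le2N^{-10}$ and $D_{k,j}\le C\ell$. Also $|s|\le h^{-1}\le N$. Replacing $\hat D$ by $D$ thus changes the right-hand side of (7) by at most $N^{-7}$. The complement of this event contributes at most $16A^2N^{-10}$ to the mean squared error.

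After the replacement, $\hat\chi_j$ and $\hat\varphi_j$ are unbiased means of i.i.d. variables. Let $\sigma=\operatorname{Re}s$. Then

$$\mathbb E[D_j^2e^{-2\sigma D_j}]\le\min(\mathbb ED_j^2,\ \mathbb ED_j/\sigma)\le\frac{Ch}{1+\sigma}.$$

Using $n\ge H/(12h)$ and $h\le1/(1+\sigma)$, we obtain

$$\mathbb E|\hat F(s)-F(s)|^2\le C\Big(\frac1{nh(1+\sigma)}+\frac1n+N^{-10}\Big)\le\frac C{H(1+\sigma)}+CN^{-10}.$$

Substituting $H=Nh^2\ell^{-6}$ concludes the proof. □

## 6 Appendix B: Proofs of the upper bounds and of Theorem 2.4

Fix an even Schwartz function φ whose Fourier transform $\tilde\phi$ takes values in $[0,1]$, equals 1 near 0 and vanishes outside $[-1,1]$. Write $\phi_U(y)=U\phi(Uy)$. The next result shows that the seminorm of Step 4 controls the distance $d$, including near $x=0$.

**Proposition 6.1.** *If $\Lambda_1,\Lambda_2\in\mathcal M_A$ have transforms $F_1,F_2$, then*

$$d(\Lambda_1,\Lambda_2)\le C\big(\ell N^{-1/3}+\|F_1-F_2\|_*\big).$$

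*Proof.* Let $f$ be as in the definition of $d$, extended by $f(1)$ to the right of 1. Put

$$g(y)=f(x(y))\frac{1-e^{-y}}y-f(0)e^{-y}.$$

By (2),

$$\int f\,d(\Lambda_1-\Lambda_2)=f(0)(F_1-F_2)(1)+\int g\,d(\mu_1-\mu_2).$$

On $(0,2]$ we have $|g|\le C\sqrt y$ and $|g'|\le C/\sqrt y$. On $[1/2,\infty)$ we have $|g|+|g'|\le C/y$. Derivatives are understood almost everywhere.

Let θ be a smooth non-decreasing function, equal to 0 below $1/2$ and to 1 above $1$. Put $\theta_0=\theta$ and $\theta_k(y)=\theta(2^ky)-\theta(2^{k-1}y)$ for $k\ge1$. Then $g-\sum_{k\le k_1}g\theta_k$ is supported in $[0,2^{-k_1}]$, so it is bounded by $CN^{-1/3}$. The functions $g_k(y)=g(y)\theta_k(y)e^{(2^k-1)y}$ satisfy

$$\|g_k'\|_\infty\le C2^{k/2},\qquad\int_{\mathbb R}\big(4^kg_k^2+g_k'^2\big)\le C.$$

The first bound gives $\|g_k-g_k\star\phi_{U_k}\|_\infty\le CN^{-1/3}$. The second, with Fourier inversion, the Cauchy–Schwarz inequality and Plancherel's identity, gives

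$$\Big|\int(g_k\star\phi_{U_k})(y)\,e^{-(2^k-1)y}\,(\mu_1-\mu_2)(dy)\Big|\le C\Big(\int_{-U_k}^{U_k}\frac{|(F_1-F_2)(2^k-1+iu)|^2}{4^k+u^2}du\Big)^{1/2}.$$

We conclude by summing over the $O(\ell)$ values of $k$, since $\mu_1$ and $\mu_2$ have mass at most $2A$. □

*Upper bound in Theorem 2.1.* By Proposition 2.1,

$$\mathbb E\|\hat F-F\|_*\le C\ell^3\Big(N^{-1/2}+\sum_k\sqrt{U_k2^{-k}/N}\Big)\le C\ell^3N^{-1/3}.$$

The transform of $\hat\Lambda$ is within $2\|\hat F-F\|_*+1/N$ of $F$ in this seminorm. Proposition 6.1 gives the result. □

*Upper bound in Theorem 2.2.* The map $y(\cdot)$ is a smooth diffeomorphism near $J'$. By (2), μ has a density $g$ on $y(J')$ with β-Hölder norm at most $C$, and it is enough to estimate $g$ in $L^1(y(J))$. Take $U=N^{1/(2\beta+3)}$ and

$$\hat g(y)=\frac1{2\pi}\operatorname{Re}\int e^{iuy}\,\tilde\phi(u/U)\,\hat F(iu)\,du .$$

Plancherel's identity and Proposition 2.1 give $\mathbb E\|\hat g-\phi_U\star\mu\|_2^2\le C\ell^6U^3/N$.

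For the bias, use a smooth cutoff to split μ into a part with a globally β-Hölder density and a part supported at positive distance from $y(J)$. The first part has bias $O(U^{-\beta})$, because all moments of φ of positive order vanish. The second contributes $O(U^{-\beta})$ on $y(J)$, because φ decays rapidly. The total risk is at most $C\ell^3N^{-\beta/(2\beta+3)}$. □

*Upper bound in Theorem 2.3.* By linearity we may take $P(x)=x^p$. Write $(1-z)^{p/2}=\sum_kb_kz^k$, where $|b_k|\le C(1+k)^{-3/2}$. Since $(1-e^{-y})/y=\int_0^1e^{-sy}ds$, formula (2) gives

$$\int x^p\,\Lambda(dx)=\kappa^{p/2}\sum_{k\ge0}b_k\int_k^{k+1}F(s)\,ds .$$

Define $\hat\lambda$ by keeping the terms $k\le N$ and replacing $F$ by $\hat F$. The omitted terms sum to $O(N^{-1/2})$. By Proposition 2.1, the expected error on the others is at most $C\ell^3N^{-1/2}\sum_{k\le N}(1+k)^{-1}\le C\ell^4N^{-1/2}$. □

*Proof of Theorem 2.4.* The proofs of (5) and of Propositions 5.1 and 5.2 use only monotonicity and a uniform bound on the exponential moment of order $1/2$ of unit increments. They therefore apply to $Y\circ\Theta$.

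Let $D_k$ and $\theta_k$ be the increments of $Y\circ\Theta$ and of Θ on the grid of Section 2.4. Then $\theta_k\asymp N^{-1/6}$ and $\bar\theta:=\sum_k\theta_k\asymp H\to\infty$. On the event of Proposition 5.2, inequality (5) bounds $|\hat D_k-D_k|$ by $2N^{-10}$ plus the increments of $Y\circ\Theta$ on two intervals of length $2h$. Consequently $\sum_k|\hat D_k-D_k|/\bar\theta=O_{\mathbb P}(N^{-1/6})$.

Fix $s\ge0$. The variables $D_ke^{-sD_k}$ are independent, with mean $\theta_kF(s)e^{-\theta_k\Phi(s)}$ and variance at most $C\theta_k$. Since $ye^{-sy}$ is 1-Lipschitz on $[0,\infty)$,

$$\bar\theta^{-1}\sum_k\hat D_ke^{-s\hat D_k}\to F(s)\quad\text{in probability.}$$

Apply the continuity theorem for Laplace transforms along subsequences on which this convergence is almost sure for all rational $s\ge0$. It shows that $\bar\theta^{-1}\sum_k\hat D_k\delta_{\hat D_k}\to\mu$ weakly in probability. Formula (2) and normalization finish the proof. □

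## 7 Appendix C: Proofs of the lower bounds

The data essentially depend on $Y$ through $O(N)$ integrals of $e^{-Y}$. We show that the effect on these integrals of moving some large jumps can be cancelled exactly by adjusting small jumps, and that this adjustment barely changes the law of the small jumps.

Fix $a>0$. Put $R=\lceil2N/a\rceil$, $k_0=2R+\lceil2N\rceil$ and $n=\lceil N\ell^2\rceil$. Let $\mathcal P$ be the space of real polynomials of degree at most $k_0$. Divide $[0,R)$ into cells $I_j=[\tau_{j-1},\tau_j)$, $1\le j\le n$, where $\tau_j=R\sin^2(\pi j/2n)$. Their lengths are

$$|I_j|=R\sin\frac\pi{2n}\sin\frac{\pi(2j-1)}{2n}\asymp\frac{\min(j,n+1-j)}{N\ell^4}.$$

In particular,

$$\max_j|I_j|\le C\ell^{-2},\qquad\sum_j|I_j|^{-1}\le CN\ell^5.\tag{8}$$

We first prove a quadrature formula with exponentially localized weights.

**Proposition 7.1.** *Fix $B\ge1$ and an integer $r\ge1$, and let $L$ be large depending only on $a,B,r$. For $s\in[0,R]$, set $\|p\|_s=\max_{0\le t\le R}|p(t)|e^{-B|t-s|}$. Let $\mathcal J\subset\{1,\dots,n\}$ contain at least one of any $r$ consecutive indices. For $j\in\mathcal J$, let $m_j$ be a probability measure on $I_j$. Then every linear form λ on $\mathcal P$ with $|\lambda(p)|\le\|p\|_s$ can be written as*

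$$\lambda(p)=\sum_{j\in\mathcal J}c_j\int p\,dm_j,\qquad\text{with}\quad\sum_j|c_j|e^{B|\tau_j-s|}\le4 .$$

*Proof.* For odd $d$, the function $\sin(d\arcsin z)/(dz)$ is an even polynomial of degree $d-1$. It equals 1 at 0, and its modulus is at most $\min(1,1/(d|z|))$ on $[-1,1]$.

Fix $t_1\in[0,R]$ and put $z=(t-t_1)/R$. Let $W(t)$ be the product of these polynomials over $1\le k\le BR$, where the $k$-th factor uses the smallest odd $d\ge eBR/k$. The factors with $k\le B|t-t_1|$ have modulus at most $1/e$. Hence

$$\deg W\le CN\ell,\qquad W(t_1)=1,\qquad W'(t_1)=0,\qquad|W(t)|\le e^{1-B|t-t_1|}\ \text{ on }[0,R].$$

Write $t=R\sin^2(\varphi/2)$, so that each cell has length $\pi/n$ in the variable φ. For $p\in\mathcal P$, the product $pW$ is a trigonometric polynomial in φ of degree at most $CN\ell$, bounded by $e\|p\|_se^{B|t_1-s|}$. Bernstein's inequality bounds its derivative by its degree times its supremum. Evaluating at $t_1$ gives

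$$\Big|\frac{dp}{d\varphi}(t_1)\Big|\le CN\ell\,\|p\|_s\,e^{B|t_1-s|}\qquad\text{for every }t_1\in[0,R].$$

Let $t^*$ attain the maximum in $\|p\|_s$, and choose $j\in\mathcal J$ within $r$ cells of $t^*$. By the last display and (8), on $I_j$ we have

$$|p-p(t^*)|\le\frac{CN\ell}n|p(t^*)|\le\frac12|p(t^*)|.$$

Since also $e^{B|\tau_j-t^*|}\le2$, we obtain

$$\|p\|_s\le4\max_{j\in\mathcal J}e^{-B|\tau_j-s|}\Big|\int p\,dm_j\Big|.$$

So λ defines a form of norm at most 4 on the subspace of vectors $(e^{-B|\tau_j-s|}\int p\,dm_j)_{j\in\mathcal J}$, equipped with the maximum norm. Its Hahn–Banach extension to $\mathbb R^{\mathcal J}$ gives the coefficients. □

We now define the small jumps. Let $f$ be a probability density supported in $[1,2]$ with $\sqrt f$ smooth on $\mathbb R$, and let $f_\sigma(y)=\sigma^{-1}f(y/\sigma)$. Let $\sigma_j$ be the largest integer power of 2 not exceeding $|I_j|\ell^{-4}$. These numbers take $O(\ell)$ distinct values σ. Summing over the distinct values, put

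$$\Pi^*(dy)=\sum_\sigma(\sigma\ell^2)^{-1}f_\sigma(y)\,dy .$$

This measure is supported in $(0,C\ell^{-6}]$, and $\int y\,\Pi^*(dy)\le C/\ell$. A jump coming from the term σ is said to have type σ.

**Proposition 7.2.** *Fix $a,\varepsilon,\bar y>0$. Let $\Pi^{\rm b},\Pi^0,\Pi^1$ be measures on $(0,\bar y]$, with $\Pi^{\rm b}$ of mass at most 1. Suppose that $\Pi^0$ and $\Pi^1$ have the same mass $\rho\le N^{-\varepsilon}$, and admit a coupling under which $|y^1-y^0|\le\Delta\le1$. For $\iota=0,1$, let $\mathbb P^\iota$ be the law of $(K_1,\dots,K_L)$ when the subordinator $Y^\iota$ in (1) has drift $a$ and Lévy measure $\Pi^*+\Pi^{\rm b}+\Pi^\iota$. Then, uniformly in these measures,*

$$\mathrm{TV}(\mathbb P^0,\mathbb P^1)\le o(1)+C\big(\rho\,\Delta^2N\ell^{13}\big)^{1/2}.$$

*Proof.* We use the following inequality twice. If a vector $z$ has independent coordinates with densities $\pi_j$, and $u$ is a constant vector, then

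$$\mathrm{TV}(z,z+u)^2\le\sum_ju_j^2\int\big((\sqrt{\pi_j})'\big)^2.\tag{9}$$

It holds because $\mathrm{TV}^2$ is at most the squared Hellinger distance, which is subadditive over products.

*Step 1: reduction to finitely many integrals.* For a function $Y$ on $[0,R]$, let $\langle Y\rangle$ be the linear form $p\mapsto\int_0^Rp(t)e^{-t-Y(t)}dt$ on $\mathcal P$. Let $K_l^*$ be the number of mutations before time $T_l\wedge R$, capped at $k_0+1$. By a Chernoff bound,

$$\mathbb P(K_l^*\ne K_l)\le e^{-aR}+e^{(e-1)R-k_0}\le2L^{-2}.$$

Conditioning on the time of the $(k+1)$-th mutation gives $\mathbb P(K_l^*>k\mid Y)=\langle Y\rangle(t^k/k!)$ for $k\le k_0$. So the conditional law of $(K_l^*)_l$ is a function of $\langle Y\rangle$, and

$$\mathrm{TV}(\mathbb P^0,\mathbb P^1)\le4/L+\mathrm{TV}(\langle Y^0\rangle,\langle Y^1\rangle).$$

*Step 2: conditioning.* Construct $Y^0$ and $Y^1$ with the same jumps from $\Pi^*$ and $\Pi^{\rm b}$. Their remaining jumps, which we call marked, occur at common times and have coupled sizes $(y^0,y^1)$. Let $\mathcal T$ record all jump times, all types, and all sizes except those of the jumps from $\Pi^*$. Given $\mathcal T$, the unrecorded sizes are independent with densities $f_\sigma$.

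Fix an integer $r>1/\varepsilon$. Let $\mathcal G\in\mathcal T$ be the event that:

(i) every cell $I_j$ has a jump of type $\sigma_j$ in its first third and another in its last third;

(ii) there is no marked jump in $[0,\ell^2]\cup[R-\ell^2,R]$;

(iii) every unit interval in $[0,R]$ contains fewer than $r$ marked jumps.

Then

$$\mathbb P(\mathcal G^c)\le2ne^{-\ell^2/3}+2\rho\ell^2+R(2\rho)^r=o(1).$$

Call a cell active if it contains a marked jump, and let $\mathcal J$ index the inactive cells. On $\mathcal G$, any $r$ consecutive indices meet $\mathcal J$, by (iii) and (8). Moreover, for active $i$ and all $j$,

$$|I_j|^{-2}\le C|I_i|^{-2}e^{|\tau_j-\tau_i|}.\tag{10}$$

Indeed, $|I_j|\asymp\sqrt{\tau_j(R-\tau_j)}/n$ for $j<n$. If $|\tau_j-\tau_i|\le\ell^2/2$, then (ii) gives $|I_j|\asymp|I_i|$. Otherwise we use $|I_i|/|I_j|\le Cn$ and $n^2\le e^{\ell^2/2}$.

Let $\bar Y$ be the subordinator with drift $a$, the jumps from $\Pi^{\rm b}$, and a jump $2\sigma$ in place of each jump of type σ. It is $\mathcal T$-measurable and independent of the marked jumps. There is a constant $B_0$ such that $\mathbb Ee^{3\bar Y(1)}\le e^{3B_0}$. Put

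$$\Gamma_i=\sup_{t\ge\tau_{i-1}}\exp\big(\bar Y(t)-\bar Y(\tau_{i-1})-B_0(t-\tau_{i-1})\big)\ge1,\qquad Q=\sum_{i\text{ active}}\frac{\Gamma_i^2\Delta^2}{|I_i|^2}.$$

The maximal inequality for positive supermartingales gives $\mathbb P(\Gamma_i>x)\le x^{-3}$, so $\mathbb E\Gamma_i^2\le3$. Cell $i$ is active with probability at most $\rho|I_i|$, independently of $\Gamma_i$. By (8),

$$\mathbb EQ\le C\rho\,\Delta^2N\ell^5.\tag{11}$$

We now condition on $\mathcal T$ and work on $\mathcal G$.

*Step 3: confining the perturbation to the active cells.* In each active cell $I_i$, take the first jump of type $\sigma_i$. Subtract from its size the sum of the differences $y^1-y^0$ over the marked jumps of $I_i$. Let $Y^2$ be the function obtained from $Y^1$ by these changes. It need not be monotone.

Each change is a constant of modulus at most $r\Delta$, and $\sigma_i\ge|I_i|/(2\ell^4)$. So (9) gives

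$$\mathrm{TV}(\langle Y^1\rangle,\langle Y^2\rangle\mid\mathcal T)\le C\ell^4Q^{1/2}.\tag{12}$$

The difference $Y^2-Y^0$ vanishes outside the active cells, and is at most $2r\Delta$ in modulus inside them.

*Step 4: exact cancellation in the inactive cells.* For $j\in\mathcal J$, take the first jump of type $\sigma_j$ in each of the two outer thirds of $I_j$. Let $t_j<t_j'$ be their times and $y_j,y_j'$ their sizes. Condition also on the sizes of all the other jumps. The remaining randomness is carried by the independent pairs

$$z_j=e^{-y_j},\qquad\Sigma_j=y_j+y_j',\qquad j\in\mathcal J .$$

Let $Y^\sharp$ be $Y^0$ with each jump at $t_j$ postponed to $t_j'$, and put $\omega(t)=e^{-t-Y^\sharp(t)}$. This function is decreasing. It depends on the pairs only through $\Sigma=(\Sigma_j)_j$. Let $\alpha_j=\int_{t_j}^{t_j'}\omega$, and let $m_j$ be the probability measure $\alpha_j^{-1}\omega(t)dt$ on $[t_j,t_j')$. Then

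$$\langle Y^0\rangle(p)=\int_0^Rp\,\omega+\sum_{j\in\mathcal J}(z_j-1)\,\alpha_j\int p\,dm_j,\tag{13}$$

and

$$\langle Y^2\rangle=\langle Y^0\rangle+\sum_{i\text{ active}}\omega(\tau_{i-1})\lambda_i,\qquad\lambda_i(p)=\int_{I_i}p(t)\frac{\omega(t)}{\omega(\tau_{i-1})}\big(e^{Y^0(t)-Y^2(t)}-1\big)dt .$$

Changing Σ multiplies ω by a constant on each active cell and on each $[t_j,t_j')$. Hence neither $\lambda_i$ nor $m_j$ depends on $(z,\Sigma)$.

Put $B_1=1+B_0+r\bar y$ and $B=B_1+2$. We have $|\lambda_i(p)|\le C\Delta|I_i|\,\|p\|_{\tau_i}$. Proposition 7.1 therefore provides coefficients $c_{ij}$, not depending on $(z,\Sigma)$, such that

$$\lambda_i(p)=\sum_{j\in\mathcal J}c_{ij}\int p\,dm_j,\qquad\sum_j|c_{ij}|e^{B|\tau_j-\tau_i|}\le C\Delta|I_i|.$$

It follows that $\langle Y^2\rangle$ is exactly the right-hand side of (13), with $z_j$ replaced by $z_j+u_j$, where

$$u_j=\sum_{i\text{ active}}c_{ij}\,\omega(\tau_{i-1})/\alpha_j .$$

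The shift $u_j$ depends on Σ but not on $z$.

*Step 5: the cost of the cancellation.* We have $\alpha_j\ge|I_j|\,\omega(\tau_j)/3$, and

$$\omega(\tau_{i-1})/\omega(\tau_j)\le C\,\Gamma_i\,e^{B_1|\tau_j-\tau_i|}.$$

For $j<i$, the latter bound follows from monotonicity. For $j\ge i$, it follows from the definition of $\Gamma_i$ and from (iii), since $Y^\sharp=Y^0$ at the endpoints of the cells. Together with (10), these bounds give

$$\frac{|u_j|}{|I_j|}\le\bar u_j:=C\sum_{i\text{ active}}e^{-|\tau_j-\tau_i|}\,b_{ij},\qquad b_{ij}=\frac{\Gamma_i}{|I_i|^2}|c_{ij}|e^{B|\tau_j-\tau_i|}.$$

The numbers $\bar u_j$ do not depend on $(z,\Sigma)$. We have $\sum_jb_{ij}\le C\Gamma_i\Delta/|I_i|$, and (iii) gives $\sum_{i\text{ active}}e^{-2|\tau_j-\tau_i|}\le C$. By the Cauchy–Schwarz inequality,

$$\sum_j\bar u_j^2\le C\sum_{i,j}b_{ij}^2\le CQ.$$

The pair $(z_j,\Sigma_j)$ has density $\pi_j(z,v)=z^{-1}f_{\sigma_j}(-\log z)f_{\sigma_j}(v+\log z)$, supported in $\{1/2\le z\le1\}$. Differentiating and rescaling gives $\iint(\partial_z\sqrt{\pi_j})^2\,dz\,dv\le C\sigma_j^{-2}$. This double integral is the mean, over $\Sigma_j$, of the integral in (9) for the conditional density of $z_j$ given $\Sigma_j$.

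Apply (9) given Σ, and average over Σ using Jensen's inequality. The total variation distance between $(z,\Sigma)$ and $(z+u,\Sigma)$ is at most

$$C\Big(\sum_j\bar u_j^2\,|I_j|^2\sigma_j^{-2}\Big)^{1/2}\le C\ell^4Q^{1/2}.$$

This bound does not depend on the sizes frozen in Step 4. Hence $\mathrm{TV}(\langle Y^0\rangle,\langle Y^2\rangle\mid\mathcal T)\le C\ell^4Q^{1/2}$ on $\mathcal G$. We add (12), average over $\mathcal T$ using (11), and conclude with Step 1. □

*Lower bounds in Theorems 2.1 and 2.2.* We treat both at once. For Theorem 2.1, take $\beta=0$ and any admissible $J,J'$. Write $y(J)=[y_-,y_+]$, and set

$$h=(N\ell^{14})^{-1/(2\beta+3)},\qquad M=\lfloor(y_+-y_-)/h\rfloor .$$

Let $\psi\ne0$ be smooth and supported in $(0,1)$, with $\int\psi=0$ and $|\psi|\le1/2$. Put $\psi_k(y)=\psi((y-y_-)/h-k)$ for $0\le k<M$. For $\vartheta\in\{0,1\}^M$, let $\Lambda_\vartheta$ correspond through (2) to the drift $a=A/2$ and the Lévy measure

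$$\Pi^*(dy)+\eta\Big(\mathbf 1_{y(J')}(y)+h^\beta\sum_k\vartheta_k\psi_k(y)\Big)dy .$$

The contribution of $\Pi^*$ to $\Lambda_\vartheta$ has mass $o(1)$ and is concentrated near 0, outside $J'$. So for a small constant $\eta>0$, all these measures belong to $\mathcal M_A$, and to $\mathcal M_A^\beta$ when $\beta>0$.

Suppose that ϑ and $\vartheta'$ differ in one coordinate. Their Lévy measures differ on one interval of length $h$, where both have mass $\rho=\eta h$. On this interval, one has constant density η, and the two distribution functions differ by at most $\eta h^{1+\beta}$. The monotone coupling therefore moves points by at most $\Delta=h^{1+\beta}$. Since $\rho\Delta^2N\ell^{13}=\eta/\ell$, Proposition 7.2, with $\varepsilon=1/(2\beta+3)$, shows that the two laws of the data are at total variation distance $o(1)$.

Now suppose that ϑ and $\vartheta'$ differ in $D$ coordinates. The $L^1(J)$ distance between the two densities is at least $cDh^{1+\beta}$. For $\beta=0$, consider the test function defined by

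$$f(x(y))=\frac{ch}{1-e^{-y}}\sum_k(\vartheta_k-\vartheta_k')\psi_k(y).$$

It is 1-Lipschitz and bounded by 1 if $c$ is small. By (2), it gives $d(\Lambda_\vartheta,\Lambda_{\vartheta'})\ge cDh^2$.

We use Assouad's lemma [Tsybakov, 2009, Theorem 2.12] in the following form. If parameters that differ in $D$ coordinates are at distance at least $bD$, and neighboring laws are within $1/2$ in total variation, then the maximal risk of any estimator is at least $bM/8$.

For Theorem 2.1, this gives $ch\ge c\,\ell^{-5}N^{-1/3}$. For Theorem 2.2, it gives $ch^\beta\ge c\,\ell^{-7}N^{-\beta/(2\beta+3)}$. □

*Lower bound in Theorem 2.3.* Choose $x_0\in(0,1)$ with $P(x_0)\ne0$. For $\epsilon\in(0,1]$, put

$$\Lambda_0=a\delta_0+a\delta_{x_0},\qquad\Lambda_1=a\delta_0+a(1+\epsilon)\delta_{x_0},$$

with $a$ so small that both belong to $\mathcal M_A$ for all such ε.

Under either measure and for any sample size, the height of a genealogy is stochastically dominated by that of a Kingman coalescent with pair rate $a$ started from infinitely many lineages. The exponential moment of order $a/2$ of the latter height is $\prod_{k\ge2}\big(1-\frac1{k(k-1)}\big)^{-1}<\infty$. So all $L$ genealogies are complete by time $4N/a$, except with probability at most $C/L$.

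Up to that time, the genealogies and mutations are generated from Ψ by the same mechanism under both measures. The two laws of Ψ on this time interval are those of Poisson processes with rates $\kappa ax_0^{-2}$ and $\kappa a(1+\epsilon)x_0^{-2}$. Their Kullback–Leibler divergence is at most $CN\epsilon^2$.

Take $\epsilon=cN^{-1/2}$ with $c$ small. By Pinsker's inequality, the two laws of the data are within $1/2$ in total variation. The two values of $\int P\,d\Lambda$ differ by $a\epsilon|P(x_0)|$. The case $M=1$ of Assouad's lemma gives the result. □
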